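# How Does Sharpness-Aware Minimization Behave at Singular Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Ma and Li showed that Sharpness-Aware Minimization (SAM) follows a gradient flow of sharpness along the minimizers of the loss. It descends the Hessian trace with batch size one, and the top eigenvalue with full batches. Their analysis assumes that the minimizers form a manifold on which the Hessian has maximal rank. This fails for standard overparametrized models that fit a simpler target. We remove the assumption for all real-analytic least-squares models. In explicit step-size regimes, both versions of SAM track one projected differential equation on the possibly singular set of minimizers, for arbitrarily long times. The tangent space is replaced by a canonical *free space* determined by the residuals. As a consequence, SAM with batch size one reaches the globally minimal trace of a deep linear network from every minimizer. We also prove two effects of singularities. A single singular point can capture SAM on a straight line of minimizers along which the sharpness has no critical point. And when the learning rate is much smaller than the perturbation radius, a degenerate direction can freeze full-batch SAM while SAM with batch size one descends at full speed.

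## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) evaluates the gradient after a normalized ascent step. For a loss $L=\frac1M\sum_kL_k$, learning rate $\eta$ and perturbation radius $\rho$, full-batch SAM is

$$x(t+1)=x(t)-\eta\nabla L\Big(x(t)+\rho\frac{\nabla L(x(t))}{|\nabla L(x(t))|}\Big).\tag{1}$$

The version with batch size one, *1-SAM*, replaces $L$ throughout (1) by $L_{k_t}$, where the $k_t$ are independent and uniform.

Wen, Ma and Li (2022) identified what these algorithms minimize. Over $\Theta(1/\eta\rho^2)$ steps, 1-SAM follows the Riemannian gradient flow of $\mathrm{Tr}\,\nabla^2L$ on the set $\Gamma$ of minimizers, and full-batch SAM follows that of $\lambda_1(\nabla^2L)$. Both theorems use the *manifold assumption*: $\Gamma$ is a manifold and the Hessian is positive definite in all normal directions. Both apply only while the flow stays in the region where this holds.

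The assumption typically fails when a large network has learned a small one. If two student neurons share the work of one teacher neuron, they can be pulled apart without changing any output to first order, so the loss grows at most quartically. If a deep linear network represents a low-rank matrix, $\Gamma$ is not a manifold. Such singularities are a basic feature of neural networks (Watanabe, 2009; Şimşek et al., 2021). At these points the limit map of gradient flow, on which the existing proofs are built, need not be differentiable.

This paper asks whether SAM still minimizes sharpness there. We make the following contributions.

1. For every real-analytic least-squares model, with no assumption on the shape of $\Gamma$ or the rank of the Hessian, both algorithms track the equation $\dot X=-\frac12P_X\nabla S(X)$. Here $S$ is the trace or the top eigenvalue, and $P_x$ projects onto the free space of Definition 3.2. (Theorem 4.2)
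2. For deep linear networks of any depth and widths, 1-SAM reaches the global minimum of the trace from every point of $\Gamma$. (Corollary 4.3)
3. The free space cannot be replaced by the tangent space, even if $\Gamma$ is a line. Both algorithms can stop at a point where the sharpness has nonzero derivative along $\Gamma$. (Theorem 5.1)
4. At degenerate minima with $\eta\ll\rho$, full-batch SAM can stand still while 1-SAM follows its flow. (Theorem 5.2)

| Algorithm | Regime | Behavior without the manifold assumption |
|---|---|---|
| 1-SAM | $\eta\ln^2(1/\eta)\ll\rho$ | Descends the trace in the free space |
| Full-batch SAM | $\rho\ll\eta^3$ | Descends $\lambda_1$ in the free space |
| Full-batch SAM | $\eta\ll\rho$ | Can be frozen |

The mechanism is that SAM acts as a penalty method for minimizing sharpness subject to fitting the data. At a singularity its Lagrange multipliers can diverge like $1/\rho$. We show that the residuals are nevertheless $o(\rho)$, and that forces with these two properties do no work along $\Gamma$.

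Our results concern the sharpness-reduction phase. SAM is started at or near a minimizer, as when it is switched on late in training (Zhou et al., 2024).

## 2 Related Works

**Limiting dynamics along minimizers.** Li, Wang and Arora (2022) and Arora, Li and Panigrahi (2022) derive flows on $\Gamma$ for noisy and normalized gradient methods under the manifold assumption. The complexity bounds of Ahn, Jadbabaie and Sra (2024) also use a smooth limit map. Damian, Ma and Lee (2021) analyze label-noise SGD under a Kurdyka–Łojasiewicz inequality instead. They obtain approximate stationarity for a regularized loss, but not an equation of motion on $\Gamma$. To our knowledge, no such equation was known for SAM on a general singular set.

**Dynamics of SAM.** Bartlett, Long and Bousquet (2022) and Wen et al. show that on a quadratic, SAM settles into an oscillation along the top eigenvector. Long and Bartlett (2023) observe that its stability threshold depends on the gradient norm, and this dependence drives Theorem 5.2. Compagnoni et al. (2023) model SAM by a stochastic differential equation with a gradient-norm penalty, on a shorter time scale than ours. Particular factorized models are studied by Dai, Ahn and Sra (2023), Li, Zhang and He (2024), and Moon, Si and Yun (2026).

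**Tame geometry and nonsmooth optimization.** Bolte et al. (2007) and Davis et al. (2020) use stratifications to study a fixed nonsmooth objective. Our objective becomes singular as $\rho\to0$. The cone in Definition 3.2 is modeled on the complementary approximate KKT condition of Andreani, Martínez and Svaiter (2010). Lemma A.1 is a version of an isotropy property from microlocal geometry (Kashiwara and Schapira, 1990, Chapter 8), for which we give a direct proof. Appendix B adapts the last-iterate idea of Shamir and Zhang (2013). Appendix C separates the top eigendirection from the others, in the spirit of Damian, Nichani and Lee (2023).

**Comparison with Wen et al.** Under the manifold assumption, their theorems need only $\mathcal C^4$ smoothness, allow wider ranges of $(\eta,\rho)$, include the approach to $\Gamma$, and give rates. Ours need neither the manifold assumption nor a hypothesis that the limiting flow exists.

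## 3 Notations and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $h=\eta\rho^2$ for the duration of one step on the slow time scale.

**Setting 3.1.** The residual map $r=(r_1,\dots,r_M):\mathbb R^D\to\mathbb R^M$ is real analytic, with Jacobian $J=\partial r$. The losses are $L_k=r_k^2/2$. The set $\Gamma=\{r=0\}$ is nonempty, and we fix $x_0\in\Gamma$.

This covers networks with tanh, GELU or softplus activations, and any relation between $M$ and $D$. It also covers every analytic scalar loss with a unique nondegenerate minimum, since such a loss is a constant plus the square of an analytic function.

**Definition 3.2 (Free space).** For $x\in\Gamma$, the *reaction cone* is

$$\mathcal N(x)=\Big\{\lim_{n\to\infty}J(x_n)^\top\mu_n\ :\ x_n\to x,\ \ \mu_n\in\mathbb R^M,\ \ |\mu_n|\,|r(x_n)|\to0\Big\}.$$

The *free space* is $\mathcal T(x)=\mathcal N(x)^\perp$, and $P_x$ is the orthogonal projection onto it.

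**Proposition 3.3.**

(a) If $\zeta$ is a continuous vector field near $x\in\Gamma$ with $|J\zeta|\le C|r|$, then $\zeta(x)\in\mathcal T(x)$.

(b) If $\Gamma$ is a $\mathcal C^2$ manifold near $x$, then $\mathcal T(x)\subseteq T_x\Gamma$. Equality holds if $\Gamma$ is an analytic manifold there and $|r|\asymp\mathrm{dist}(\cdot,\Gamma)^m$ for some integer $m\ge1$.

(c) On an open dense subset of $\Gamma$, the set $\Gamma$ is a manifold and $\mathcal T(x)=T_x\Gamma$.

The manifold assumption is the case $m=1$ of (b). We consider sequences $(\eta,\rho)\to0$ that satisfy one of two assumptions.

**Assumption 3.4 (1-SAM).** Each $\nabla r_k$ is nonzero on $\Gamma$, and $\eta\ln^2(1/\eta)=o(\rho)$. The initialization satisfies $x(0)\to x_0$ and $|r(x(0))|=o(\rho)$. We set $S=\frac1M\sum_k|\nabla r_k|^2$, which equals $\mathrm{Tr}\,\nabla^2L$ on $\Gamma$.

The first condition holds for any model with a trainable output bias. If the sampled residual is exactly zero, we perturb along $\nabla r_k/|\nabla r_k|$.

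**Assumption 3.5 (Full-batch SAM).** The Hessian eigenvalues satisfy $\lambda_1>\lambda_2$ on $\Gamma$, and $\rho=o(\eta^3)$. The initialization is $x(0)=x_0+\frac12\eta\rho\lambda_1v_1$, where $(\lambda_1,v_1)$ is the top eigenpair at $x_0$. We set $S=\lambda_1(\nabla^2L)$.

Wen et al. assume the same eigengap. To leading order, this initialization is the oscillation that SAM reaches on the quadratic approximation at $x_0$.

**Usage of $O(\cdot)$ notation.** Constants $c,C>0$ may depend on $r$, $x_0$ and the time horizon, but not on $\eta$, $\rho$ or the step. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the steps considered.

## 4 Implicit Bias Without the Manifold Assumption

### 4.1 SAM Provably Descends Sharpness in the Free Space

A *limiting flow* is an absolutely continuous curve $X$ in $\Gamma$ with $X(0)=x_0$ and

$$\dot X(\tau)=-\tfrac12P_{X(\tau)}\nabla S(X(\tau))\quad\text{for almost every }\tau.\tag{2}$$

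**Proposition 4.1.** Every limiting flow satisfies

$$S(X(\tau))+2\int_0^\tau|\dot X|^2=S(x_0),\qquad |X(\tau)-x_0|\le\sqrt{\tau S(x_0)/2}.\tag{3}$$

Every bounded limiting flow on $[0,\infty)$ has finite length and converges.

**Theorem 4.2 (Main).** In Setting 3.1, run 1-SAM under Assumption 3.4 or full-batch SAM under Assumption 3.5. Fix any $T,\epsilon>0$. With probability tending to one, there is a limiting flow $X$ on $[0,T]$ such that

$$|x(t)-X(\eta\rho^2t)|\le\epsilon\quad\text{and}\quad|r(x(t))|\le\epsilon\rho\qquad\text{for all }t\le T/(\eta\rho^2).$$

For full-batch SAM this holds deterministically, far enough along the sequence.

Under the manifold assumption, (2) is the equation of Wen et al. By Proposition 3.3(b), their equation also remains correct at degenerate minima of any uniform order, and at generic points of every $\Gamma$ by (c). In general $P_x$ is discontinuous and (2) can have several solutions. The theorem then places SAM near one of them.

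The residual bound makes the loss $o(\rho^2)$. By Taylor expansion, the worst-direction loss at $x(t)$, averaged over single examples in the case of 1-SAM, is therefore $\frac12\rho^2S(x(t))+o(\rho^2)$. So (3) also describes the decrease of the objective that SAM was designed for.

### 4.2 1-SAM Finds the Flattest Deep Linear Network

Equation (2) can give global conclusions without uniqueness. Let $x=(W_1,\dots,W_N)$ be matrices of any compatible sizes. Let the residuals be the $M$ entries of $W_N\cdots W_1-W^*$, where $W^*$ is realizable and has no zero row. Write $\|\cdot\|_*$ for the nuclear norm.

**Corollary 4.3.** For every $x_0\in\Gamma$ and $\epsilon>0$ there is $T$ with the following property. If $\rho\to0$ and $\eta\ln^2(1/\eta)=o(\rho)$, then with probability tending to one, 1-SAM started at $x_0$ satisfies

$$S\big(x(\lfloor T/\eta\rho^2\rfloor)\big)\le\inf_\Gamma S+\epsilon,\qquad\text{where}\quad\inf_\Gamma S=\frac NM\big(M\|W^*\|_*^{2N-2}\big)^{1/N}.$$

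The relation between the minimal trace and the nuclear norm is due to Gatmiry et al. (2023). The corollary shows that SAM reaches this value from every minimizer, whatever the ranks of the layers and of the target.

### 4.3 Analysis Overview

After averaging over short blocks (1-SAM), or removing the oscillating coordinate (full-batch SAM), the velocity on the slow time scale is

$$-J^\top\mu-\tfrac12\nabla S+O(|r|/\rho)+o(1),\qquad|\mu|=O(1/\rho).$$

If $J$ had constant rank, we could project out the first term. Instead we take three steps.

**Bounded speed.** Energy estimates show that $|r|=O(\rho)$ and that the velocity is bounded in $L^2$. So $J^\top\mu$ is bounded most of the time, even when $\mu$ is not. These estimates never use the smallest nonzero Hessian eigenvalue (Appendices B and C).

**Small residuals.** For SAM, $\langle\mu,r\rangle\ge|r|^2/(M\rho^2)-o(1)$. Analyticity forces $\langle\mu,r\rangle\to0$ whenever $J^\top\mu$ is bounded (Lemma A.3). Hence $|r|=o(\rho)$, and every limit of $J^\top\mu$ lies in $\mathcal N$.

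**No work.** Every absolutely continuous curve in $\Gamma$ is orthogonal to $\mathcal N$ at almost every time (Lemma A.2). This determines the velocity and gives (2).

## 5 Two Ways in Which Singularities Stop SAM

### 5.1 A Singular Point Can Capture SAM

In coordinates $x=(u,y,z)\in\mathbb R^3$, take the two residuals

$$r_\pm=e^{z-y}\Big(u\pm\frac{y(z^2+y^4)}{1+z^2}\Big).\tag{4}$$

The set $\Gamma$ is the $z$-axis. On it, $\nabla^2L=e^{2z}\,\mathrm{diag}\big(1,\,z^4/(1+z^2)^2,\,0\big)$. The manifold assumption holds everywhere except at the origin. Both the trace and the top eigenvalue have strictly positive derivative along all of $\Gamma$, and both have infimum zero.

**Theorem 5.1.** For model (4), let $x_0=(0,0,z_0)$ with $z_0>0$. Under Assumption 3.4 or 3.5, the rescaled iterates converge in probability, uniformly on every $[0,T]$, to the following curve. It follows the Riemannian gradient flow of $S/2$ on $\Gamma$, reaches the origin in finite time, and then stays there.

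So SAM need not reach even a critical point of the sharpness on $\Gamma$. Its bias depends on how the loss degenerates around $\Gamma$, and not only on $\Gamma$ and $S|_\Gamma$.

### 5.2 A Degenerate Direction Can Freeze Full-Batch SAM

Let $x=(u,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$. For an integer $m\ge2$ and a positive analytic function $\lambda(y,z)$, take

$$r_\pm=\sqrt{\lambda(y,z)}\,u\pm y^m,\qquad L=\tfrac12\big(\lambda(y,z)u^2+y^{2m}\big).\tag{5}$$

Here $\Gamma=\{u=y=0\}$, and both sharpness measures equal $\lambda(0,z)$. By Proposition 3.3(a,b), the free space is the tangent space. So the unique limiting flow is $\dot z=-\frac12\nabla_z\lambda(0,z)$.

**Theorem 5.2.** In model (5), suppose $\partial_y\lambda(0,0)\ne0$ and $x(0)=(u_0,0,0)$ with $u_0=O(\eta\rho)$. If $\rho\to0$ and $\eta=o(\rho)$, then full-batch SAM satisfies

$$\max_{t\le T/(\eta\rho^2)}|x(t)|\to0\qquad\text{for every }T.$$

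If $\eta\ln^2(1/\eta)=o(\rho)$, then 1-SAM with the same hyperparameters and initialization follows the limiting flow, by Theorem 4.2. The difference comes from normalization. Sharpness reduction pushes $y$ away from zero, and the resulting gradient suppresses the full-batch oscillation in $u$. Each single-example gradient, in contrast, keeps pointing along $u$. Theorem 5.2 also shows that Assumption 3.5 needs some upper bound on $\rho$ in terms of $\eta$.

## 6 Conclusion

For analytic least-squares models, the sharpness-reduction laws of SAM hold without the manifold assumption once the tangent space is replaced by the free space. This suffices for global optimality in deep linear networks. Singularities can also capture SAM, and can separate small batches from full batches.

Several questions remain open. We do not treat the approach to a singular $\Gamma$ from far away, 1-SAM with $\eta\ln^2(1/\eta)\gtrsim\rho$, or full-batch SAM with $\eta^3\lesssim\rho\lesssim\eta$. We also have no general rule for which solution SAM selects when (2) has several.

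## A Properties of the Free Space

### A.1 Proof Setups

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains the restriction of $r$ to any compact box and is closed under first-order definitions. In particular, $\mathcal N(x)$ and $P_x$ are definable for $x$ in any ball. We use four standard facts. The first three are in van den Dries and Miller (1996).

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise $\mathcal C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** A definable set splits into finitely many $\mathcal C^2$ cells, on each of which a given definable map is $\mathcal C^2$. Each cell is definably diffeomorphic to an open subset of a Euclidean space. For a nonempty definable set $B$, $\dim(\overline B\setminus B)<\dim B$.
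- **(O4)** (Kurdyka, 1998; Bolte et al., 2007.) Let $f$ be a definable $\mathcal C^1$ function on a bounded definable manifold $\Sigma$, and let $s\in\mathbb R$. There is an increasing continuous $\psi$ on some $[0,\epsilon)$, with $\psi(0)=0$ and of class $\mathcal C^1$ on $(0,\epsilon)$, such that $\psi'(f-s)|\nabla_\Sigma f|\ge1$ wherever $s<f<s+\epsilon$.

### A.2 Reactions Do No Work

**Lemma A.1.** Let $(x(s),\nu(s))$, $s\in[0,1]$, be a definable $\mathcal C^1$ curve with $x(s)\in\Gamma$ and $\nu(s)\in\mathcal N(x(s))$. Then $\langle\nu,x'\rangle\equiv0$.

*Proof.* Take a closed ball $B$ whose interior contains $x([0,1])$. Define the compact sets

$$Z_\epsilon=\{(q,\ J(q)^\top\mu,\ r(q)/\epsilon):q\in B,\ |\mu|\le1/\epsilon\}.$$

Fix $s$, and let $(x_n,\mu_n)$ witness $\nu(s)\in\mathcal N(x(s))$. Put $1/\epsilon_n=\max\{|\mu_n|,\min(n,|r(x_n)|^{-1/2})\}$. Then $\epsilon_n\to0$ and $r(x_n)/\epsilon_n\to0$. So the distance from $(x(s),\nu(s),0)$ to $Z_\epsilon$ has lower limit zero as $\epsilon\to0$. By (O1) it has limit zero. Distance functions are 1-Lipschitz, so the convergence is uniform in $s$.

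By (O2), choose $(q_\epsilon(s),\mu_\epsilon(s))$ attaining this distance, definably in $(\epsilon,s)$. Uniformly in $s$,

$$q_\epsilon\to x,\qquad\nu_\epsilon:=J(q_\epsilon)^\top\mu_\epsilon\to\nu,\qquad r(q_\epsilon)/\epsilon\to0.$$

By (O1), $[0,1]$ splits into a bounded number of points and open intervals on which these maps are $\mathcal C^1$ and all coordinates of $q_\epsilon$ and $r(q_\epsilon)$ are monotone. On each such interval,

$$\Big|\int\langle\nu_\epsilon,q_\epsilon'\rangle\Big|=\Big|\int\langle\mu_\epsilon,(r\circ q_\epsilon)'\rangle\Big|\le\frac{2M}\epsilon\sup|r(q_\epsilon)|\to0.$$

Also $\int\langle\nu_\epsilon-\nu,q_\epsilon'\rangle\to0$, because the variation of $q_\epsilon$ is bounded. Finally, $\int\langle\nu,q_\epsilon'-x'\rangle\to0$ by integration by parts. Summing over the intervals gives $\int_0^1\langle\nu,x'\rangle=0$. The same argument applies to every subinterval. ∎

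**Lemma A.2.** The intersection of $\Gamma$ with any closed ball splits into finitely many definable $\mathcal C^2$ manifolds $\Sigma$ such that $T_x\Sigma\subseteq\mathcal T(x)$ for all $x\in\Sigma$. For an absolutely continuous curve $X$ in this set and almost every $\tau$, we have $\dot X(\tau)\in T_{X(\tau)}\Sigma$, where $\Sigma$ is the piece containing $X(\tau)$.

*Proof.* Let $\Sigma\subseteq\Gamma$ be a cell and $B=\{x\in\Sigma:T_x\Sigma\not\subseteq\mathcal T(x)\}$. Suppose $B$ has interior in $\Sigma$. By (O2) and (O3), some open part of $\Sigma$ carries a definable $\mathcal C^1$ field $\nu(x)\in\mathcal N(x)$ that is not orthogonal to $T_x\Sigma$. A definable curve in $\Sigma$ with a suitable tangent then contradicts Lemma A.1.

Hence $\dim\overline B<\dim\Sigma$. Keep $\Sigma\setminus\overline B$, split $\Sigma\cap\overline B$ into cells, and repeat. The process ends because the dimension drops.

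For the last claim, each $X^{-1}(\Sigma)$ has only countably many isolated points. At any other of its points where $X$ is differentiable, the derivative is tangent to $\Sigma$. ∎

*Proof of Proposition 3.3.* (a) We have $|\langle J(x_n)^\top\mu_n,\zeta(x_n)\rangle|\le C|\mu_n||r(x_n)|\to0$.

(b) Let $\nu\perp T_x\Gamma$. For large $K$, the function $f(q)=K|q-x|^2-\langle\nu,q-x\rangle$ has $x$ as its unique minimizer on $\Gamma\cap B$, where $B$ is a small closed ball around $x$. Let $x_n$ minimize $f+n|r|^2$ on $B$. Since $f(x_n)+n|r(x_n)|^2\le0$, we get $x_n\to x$ and $n|r(x_n)|^2\to0$. Stationarity gives $J(x_n)^\top(2n\,r(x_n))\to\nu$. So $\nu\in\mathcal N(x)$, which proves the inclusion.

For equality, take analytic coordinates $(y,z)$ with $\Gamma=\{y=0\}$. The Taylor coefficients of $r$ in $y$ of order below $m$ vanish for all $z$. Thus $|\partial_zr|\le C|y|^m\le C'|r|$, and (a) applies.

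(c) Let $U$ be a nonempty intersection of $\Gamma$ with an open ball. Choose a piece $\Sigma$ from Lemma A.2 of largest dimension among those meeting $U$. By (O3), some point of $\Sigma\cap U$ lies outside the closures of the other pieces. Near that point $\Gamma=\Sigma$, and Lemma A.2 and (b) give $\mathcal T=T\Gamma$. ∎

*Proof of Proposition 4.1.* By (2), $\frac d{d\tau}S(X)=-2|\dot X|^2$. Together with $S\ge0$ on $\Gamma$ and Cauchy–Schwarz, this gives (3).

Now let $X$ be bounded, with $S(X(\tau))\downarrow s$. If the value $s$ is attained, $X$ is eventually constant. Otherwise, Lemma A.2 and (2) give $\dot X=-\frac12\nabla_\Sigma S(X)$ almost everywhere. Let $\psi$ be the sum of the functions that (O4) provides for the finitely many pieces. For large $\tau$ we have $\frac d{d\tau}\psi(S(X)-s)\le-|\dot X|$, so the length is finite. ∎

### A.3 A General Limit Theorem

**Lemma A.3.** Let $\rho_n\to0$. Suppose $x_n$, $r(x_n)/\rho_n$, $\rho_n\mu_n$ and $J(x_n)^\top\mu_n$ are bounded. Then $\langle\mu_n,r(x_n)\rangle\to0$.

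*Proof.* Suppose not. Then for some $K,\epsilon>0$ there are arbitrarily small $\rho$ that admit a pair $(x,\mu)$ with all four quantities bounded by $K$ and $|\langle\mu,r(x)\rangle|\ge\epsilon$. By (O1) and (O2), such pairs form a definable $\mathcal C^1$ curve $(x(\rho),\mu(\rho))$ on some interval $(0,\rho_0)$.

Every bounded definable function $f$ satisfies $\rho f'(\rho)\to0$. Indeed, the limit exists in $[-\infty,\infty]$, and a nonzero limit would make $f$ unbounded. Apply this to $x$ and to $w=r(x)/\rho$. Differentiating $r(x)=\rho w$ gives $w=Jx'-\rho w'$. Therefore

$$\langle\mu,r\rangle=\langle\rho\mu,w\rangle=\langle J^\top\mu,\rho x'\rangle-\langle\rho\mu,\rho w'\rangle\to0,$$

a contradiction. ∎

**Lemma A.4.** Along a sequence $(\rho,\delta)\to0$, let $q_0,\dots,q_I$ be bounded points with $q_0\to x_0$, $I\delta\to T'$ and $|r(q_i)|\le C\rho$. Put $V_i=(q_{i+1}-q_i)/\delta$. Suppose there are numbers $W_i\ge|V_i|$ with $\sum_i\delta W_i^2\le C$. Suppose also that for each $K$, uniformly over $i$ with $W_i\le K$, there are $\mu_i=O(1/\rho)$ such that

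$$V_i=-J(q_i)^\top\mu_i-\tfrac12\nabla S(q_i)+O\Big(\frac{|r(q_i)|}\rho\Big)+o(1),\qquad\langle\mu_i,r(q_i)\rangle\ge\frac{|r(q_i)|^2}{M\rho^2}-o(1).\tag{6}$$

Then $|r(q_i)|=o(\rho)$ uniformly over these $i$. Moreover, a subsequence of the linear interpolations converges uniformly to a limiting flow on $[0,T']$.

*Proof.* If $W_i\le K$, then $J(q_i)^\top\mu_i$ is bounded by (6). Lemma A.3 and the inequality in (6) give the first claim.

The interpolations are bounded in $H^1$. Along a subsequence they converge uniformly to a curve $X$ in $\Gamma$, and their velocities $V(\tau)$ converge weakly in $L^2$ to $\dot X$.

Fix $\tau$, and let $i$ be the index of its interval. Along any subsequence with $W_i\le K$, we have $|\mu_i||r(q_i)|\to0$. So all limit points of $J(q_i)^\top\mu_i$ lie in $\mathcal N(X(\tau))$. It follows that

$$P_X\big(V+\tfrac12\nabla S(X)\big)\mathbf 1_{\{W\le K\}}\to0$$

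pointwise and boundedly. The part with $W>K$ has $L^1$ norm $O(1/K)$. Taking the weak limit and then letting $K\to\infty$ gives $P_X(\dot X+\frac12\nabla S(X))=0$ almost everywhere. By Lemma A.2, $P_X\dot X=\dot X$ almost everywhere, which proves (2). ∎

**Reduction of Theorem 4.2.** Fix $R>|x_0|+\sqrt{TS(x_0)/2}$. Stop the algorithm at step $\lfloor T/h\rfloor$, or when $|x(t)|\ge R$ if this happens earlier. On an event of probability tending to one, Appendices B and C construct points $q_i$ that satisfy Lemma A.4 and whose interpolation is within $o(1)$ of the stopped iterates. They also prove $\max_t|r(x(t))|=o(\rho)$.

Take any sequence of sample paths in these events. By Lemma A.4, a subsequence converges to a limiting flow on some $[0,T']$. By (3), this flow stays strictly inside the ball of radius $R$. So the early stop does not occur along this subsequence, and $T'=T$. Since this applies to every sequence, the conclusion of Theorem 4.2 eventually holds on the whole event.

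## B Analysis for 1-SAM (Proof of Theorem 4.2)

### B.1 An Energy Function

Near $\Gamma$, put $G_k=|\nabla r_k|$, $n_k=\nabla r_k/G_k$ and $\kappa_k=\frac12n_k^\top\nabla^2r_k\,n_k$. Extend $G_k$ and $\kappa_k$ smoothly from a neighborhood of $\Gamma\cap\{|x|\le R+1\}$ to $\mathbb R^D$. Note that $\nabla G_k=\nabla^2r_k\,n_k$ and $\frac1M\sum_kG_k\nabla G_k=\frac12\nabla S$ in this neighborhood.

Write a step as $x(t+1)=x(t)-h\,g_{k_t}(x(t))$. Let $s_k=\mathrm{sign}(r_k)$, with $\mathrm{sign}(0)=1$. At the perturbed point $x+\rho s_kn_k$, the residual is $r_k+s_k\rho G_k+\rho^2\kappa_k+O(\rho^3)$, and its gradient is $\nabla r_k+s_k\rho\nabla G_k+O(\rho^2)$. When $|r|=O(\rho)$, multiplying these gives

$$g_k=\Big(\frac{r_k}{\rho^2}+\frac{s_kG_k}\rho+\kappa_k\Big)\nabla r_k+\Big(G_k+\frac{|r_k|}\rho\Big)\nabla G_k+O(\rho).\tag{7}$$

Let $g=\frac1M\sum_kg_k$ and $\Psi_k=|r_k|+\rho G_k$, and define

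$$E=\frac1M\sum_k\Big(\frac{\Psi_k^2}{2\rho^2}+\kappa_kr_k\Big).$$

Near $\Gamma$ and for small $\rho$,

$$c\,|r|/\rho\ \le\ E-S/2\ \le\ C\big(|r|/\rho+|r|^2/\rho^2\big).\tag{8}$$

Choose $K_0$ so that $|r|\ge K_0\rho$ forces $E>E(x(0))+1$ in this neighborhood. Stop the process also when $|r|\ge K_0\rho$. Before stopping, $|g_k|\le C/\rho$. Each step therefore has length $O(\eta\rho)$ and changes $E$ by $O(\eta)$.

For any two iterates $x$ and $q$,

$$\Psi_k(q)\ge s_k(x)r_k(q)+\rho G_k(q)\ge\Psi_k(x)+\langle(s_k\nabla r_k+\rho\nabla G_k)(x),\,q-x\rangle-C|q-x|^2.$$

Combine this with $\Psi_k(q)^2\ge\Psi_k(x)^2+2\Psi_k(x)(\Psi_k(q)-\Psi_k(x))$ and $0\le\Psi_k(x)\le C\rho$. Using (7) and $\nabla(\kappa_kr_k)=\kappa_k\nabla r_k+O(\rho)$, we obtain

$$E(q)\ge E(x)+\langle g(x),q-x\rangle-C\rho|q-x|-\frac C\rho|q-x|^2.\tag{9}$$

### B.2 Decreasing Energy

Let $\ell=7\ln(1/\eta)$. By Assumption 3.4, we can choose a multiple $\delta$ of $h$ with $\eta\ell^2\ll\delta\ll\rho$. Write $E_t=E(x(t))$.

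**Lemma B.1.** With probability tending to one, the following holds for all $s<t$ up to the stopping time with $\sigma:=(t-s)h\le\delta$. If $\Delta=\max_{s\le i\le t}|x(i)-x(s)|$, then

$$E_t+\frac{\Delta^2}{4\sigma}\le E_s+C(\eta\ell^2+\sigma\rho^2).\tag{10}$$

*Proof.* *Step 1: the noise.* Fix $s$ and $t$, and consider the stopped martingale

$$Y_j=-\sum_{s\le i<j}h\,\langle x(i)-x(s),\ g_{k_i}(x(i))-g(x(i))\rangle.$$

Its increments are bounded by $Ch|x(i)-x(s)|/\rho$, and $h^2/\rho^2=\eta h$. Fix $\theta>0$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-\ell}$,

$$Y_j\le C\theta\eta\sigma\Delta^2+\ell/\theta\qquad\text{for all }j\in[s,t].$$

Choose $\theta=1/(8C\eta\sigma)$. Since $h\ge\eta^3$ eventually, there are $O(\eta^{-6})$ pairs $(s,t)$. So the bound holds for all of them with probability $1-O(\eta)$.

Now expand $|x(j)-x(s)|^2$ step by step, and apply (9) with $q=x(s)$. Since $\sigma=o(\rho)$, for all $j\in[s,t]$ we get

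$$|x(j)-x(s)|^2+2h\sum_{s\le i<j}(E_i-E_s)\le\frac{\Delta^2}2+C\sigma(\eta\ell+\sigma\rho^2).\tag{11}$$

*Step 2: the last iterate.* Put $e(n)=\min_{t-n\le i\le t}E_i$. For $2\le n\le t-s$, we claim that

$$e(\lfloor n/2\rfloor)\le e(n)+C(\eta\ell+nh\rho^2).$$

Let $s'$ attain $e(n)$. If $s'\ge t-\lfloor n/2\rfloor$, the claim is trivial. Otherwise apply (11) on $[s',t]$, where all the summands are nonnegative. Taking $j$ of maximal displacement bounds the $\Delta^2$ of this window by $Cnh(\eta\ell+nh\rho^2)$. Taking $j=t$ and keeping the last $\lfloor n/2\rfloor$ summands then proves the claim.

Halve $n$ repeatedly, which takes $O(\ell)$ rounds, and use $E_t\le e(1)+C\eta$. This gives

$$E_t\le\min_{s\le i\le t}E_i+C(\eta\ell^2+\sigma\rho^2).$$

*Step 3: dissipation.* On $[s,t]$, inequality (11) at the $j$ of maximal displacement gives

$$\Delta^2/2\le2\sigma\big(E_s-\min_{s\le i\le t}E_i\big)+C\sigma(\eta\ell+\sigma\rho^2).$$

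Combining this with Step 2 proves (10). ∎

### B.3 Tracking the Limiting Flow

Split the steps into blocks of length $\delta/h$. Let $q_i$ be the first iterate of block $i$, and let $\delta W_i$ be the maximal displacement from $q_i$ within that block. The errors in (10), summed over all blocks, total $O(\eta\ell^2/\delta+\rho^2)=o(1)$. Since $E\ge0$, we get

$$E_t\le E_s+o(1)\quad\text{for all }s\le t,\qquad\sum_i\delta W_i^2\le C.\tag{12}$$

In particular, the stop at $|r|\ge K_0\rho$ never occurs. Also, every block, including a final incomplete one, has displacement $O(\sqrt\delta)$.

Since $\delta/h\gg\ell^2$, Hoeffding's inequality shows that with probability tending to one, every index has frequency $1/M+o(1)$ in every complete block.

Consider a block with $W_i\le K$. Within it, $x$, $r$ and $J$ vary by $O(K\delta)=o(\rho)$. Define the $k$th entry of $\mu_i$ as $h/\delta$ times the sum of the coefficient of $\nabla r_k$ in (7), over the steps of the block with $k_t=k$. Then $\mu_i=O(1/\rho)$, and averaging (7) gives the first part of (6). That coefficient, multiplied by $r_k$, is at least $r_k^2/\rho^2-O(\rho)$. This gives the second part of (6). So Lemma A.4 applies.

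It remains to bound the residual at all times. The blocks with $W_i>K$ have total duration at most $C/K^2$. So every step $t$ is preceded, within slow time $C/K^2+o(1)$, by a step $s$ that is either $0$ or the start of a block with $W_i\le K$. At such a step $|r|=o(\rho)$, and hence $E_s=S(x(s))/2+o(1)$. By (12) and Cauchy–Schwarz, $|x(t)-x(s)|\le C/K+o(1)$. Then (8) and (12) give

$$c\,|r(x(t))|/\rho\le E_t-S(x(t))/2\le C/K+o(1).$$

Letting $K\to\infty$ completes the proof for 1-SAM. ∎

## C Analysis for Full-Batch SAM (Proof of Theorem 4.2)

### C.1 Removing the Oscillation

Near $\Gamma\cap\{|x|\le R+1\}$, the top eigenpair $(\lambda,v)$ of $\nabla^2L(x)$ is smooth up to the sign of $v$. Moreover $\lambda\ge c$, the other eigenvalues have modulus at most $(1-c_0)\lambda$ for some $c_0>0$, and $\nabla\lambda=\nabla^3L[v,v]$. Define

$$\xi=\frac{\langle v,\nabla L(x)\rangle}\lambda,\qquad a=\frac{|\xi|}{\eta\rho\lambda},\qquad p=x-\xi v,\qquad b=\nabla L(p),\qquad H=\nabla^2L(p).$$

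A subscript $+$ denotes the value at the next step. We prove by induction that

$$|a-\tfrac12|\le\alpha,\qquad|r(p)|\le K_1\rho,\qquad|b|\le K_2\rho^{3/2}.\tag{13}$$

Here $\alpha$ is small in terms of $c_0$, and $K_1,K_2$ are chosen below. During the induction, $o(\cdot)$ terms may depend on $K_1$ and $K_2$, but the other constants do not. Initially $a=\frac12+o(1)$ and $p=x_0+O(\eta^2\rho^2)$, so (13) holds.

Assume (13). Since $\rho=o(\eta^3)$, we have $|b|^2=o(\eta^3\rho^2)$. Taylor expansion gives

$$\nabla L(x)=\lambda\xi v+b+O(\eta^2\rho^2),\qquad\langle b,v\rangle=O(\eta^2\rho^2).$$

So the normalized gradient equals $\mathrm{sign}(\xi)v+o(1)$, and its component along $v$ has modulus $1-o(\eta)$. Also

$$\gamma:=\frac{\eta\rho}{|\nabla L(x)|}=\frac{1+o(1)}{a\lambda^2}.$$

Expanding (1) now yields

$$x_+-x=-\eta\nabla L(x)-\gamma\nabla^2L(x)\nabla L(x)-\tfrac h2\nabla\lambda+o(h)=O(\eta\rho).$$

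We have $\nabla\xi=v+O(\eta\rho)$ and $\partial p=I-vv^\top+O(\eta\rho)$, and $\eta^2\rho^2=o(h)$. Therefore

$$a_+=1-(1-\eta\lambda)a+o(\eta),\tag{14}$$

$$d:=p_+-p=-(\eta I+\gamma H)b-\tfrac h2(I-vv^\top)\nabla\lambda+o(h).\tag{15}$$

### C.2 Maintaining Alignment

**The amplitude.** Let $a^*=1/(2-\eta\lambda)$, which changes by $o(\eta)$ in one step. By (14),

$$|a_+-a^*_+|\le(1-c\eta)|a-a^*|+o(\eta).$$

Hence $a=\frac12+o(1)$ at all steps up to and including the next one.

**The loss.** The component of $b$ along the top eigenvector of $H$ is $o(h)$. Let $\sigma$ be any other eigenvalue of $H$. Since $H=J^\top J/M+O(|r|)$ at $p$, we have $\sigma\ge-CK_1\rho=-o(\eta)$. For small $\alpha$ it follows that

$$\eta+\gamma\sigma\ge\eta/2,\qquad\sigma(\eta+\gamma\sigma)\le2-c,\qquad(\eta+\gamma\sigma)^2\le(2-c)\gamma.\tag{16}$$

Expand $L(p+d)$ in the eigenbasis of $H$, using $d=-(\eta I+\gamma H)b+O(h)$. The first two bounds in (16) give

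$$L(p_+)-L(p)\le-c\eta|b|^2+C(h|b|+h^2+|b|^3)\le-c'\eta|b|^2+Ch\rho^2.\tag{17}$$

Summing over at most $T/h$ steps shows that $|r(p_+)|\le K_1\rho$ for a suitable $K_1$.

**The gradient.** Put $w=Hb$. We have $b_+=b+Hd+O(|d|^2)$ and $|d|\le\eta|b|+C|w|+Ch$. Moreover,

$$\langle b,Hd\rangle=-\eta\langle b,Hb\rangle-\gamma|w|^2+O(h|w|),\qquad|Hd|\le\sqrt{(2-c)\gamma}\,|w|+O(h),$$

where the second bound uses (16). Since $|b|+h\le\rho$, it follows that

$$|b_+|^2-|b|^2\le-2\eta\langle b,Hb\rangle-c|w|^2+C(h^2+\eta^2\rho|b|^2).\tag{18}$$

The next inequality takes the place of a spectral gap at zero. From $b=J^\top r/M$ we get $|b|^2\le|r||Jb|/M$. Hence

$$\langle b,Hb\rangle\ge\frac{|Jb|^2}M-C|r||b|^2\ge\frac{|b|^4}{K_1^2\rho^2}-CK_1\rho|b|^2.\tag{19}$$

Choose $K_3\ge1$ so that $|b|\ge K_3\rho^{3/2}$ implies $\langle b,Hb\rangle\ge\rho|b|^2$. In that case (18) gives $|b_+|\le|b|$. Otherwise $|b_+|\le C(|b|+h)\le C'K_3\rho^{3/2}$. Taking $K_2=\max(1,C')K_3$ closes the induction.

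### C.3 Tracking the Limiting Flow

Summing (17) gives $\sum_t\eta|b|^2=O(\rho^2)$. Summing (18) and using (19) then gives $\sum_t|w|^2=O(\rho^3+h)=O(h)$. Consequently $\sum_t|d|^2/h=O(1)$.

Take $\delta=h$, $q_t=p(x(t))$ and $W_t=|d|/h$. We have

$$Hb=\frac{J^\top Jb}M+O(\rho|b|),\qquad v=\frac{J^\top Jv}{M\lambda}+o(1),\qquad|b|=o(\eta\rho).$$

So (15) can be written as

$$\frac dh=-J(p)^\top\mu-\tfrac12\nabla S(p)+o(1),\qquad\mu=\frac{r(p)}{M\rho^2}+o(1/\rho).\tag{20}$$

This verifies (6), and Lemma A.4 applies.

Finally, every step is preceded, within slow time $C/K^2+o(1)$, by step $0$ or by a step with $W_t\le K$. At such a step $L(p)=o(\rho^2)$. By (17), $L(p)/\rho^2$ grows at rate at most $C$ in slow time. Letting $K\to\infty$ gives $|r(p)|=o(\rho)$ uniformly. Since $|x-p|=O(\eta\rho)$, the proof is complete. ∎

## D Proofs of Corollary 4.3 and Theorems 5.1 and 5.2

*Proof of Corollary 4.3.* Let $A_l=W_N\cdots W_{l+1}$ and $B_l=W_l\cdots W_1$, with $A_N$ and $B_0$ identity matrices. On $\Gamma$ we have $A_lB_l=W^*$. The gradient of entry $(i,j)$ with respect to $W_1$ has norm $|A_1^\top e_i|$. This is nonzero because row $i$ of $W^*$ is nonzero. So Assumption 3.4 holds. A direct computation gives

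$$MS=\sum_{l=1}^N|A_l|^2|B_{l-1}|^2.$$

We have $|A_l||B_l|\ge\|W^*\|_*$ and $|A_N|^2|B_0|^2=M$. By the AM–GM inequality, $S\ge S_*$ on $\Gamma$, where $S_*$ is the value in the statement. For $1\le l<N$, put

$$\Omega_l=|B_{l-1}|^2A_l^\top A_l-|A_{l+1}|^2B_lB_l^\top.$$

Consider all tuples $(A_l,B_l)_{1\le l<N}$ with $A_lB_l=W^*$ and $S\le S(x_0)$. They form a compact set. Indeed, a lower bound on $|B_{l-1}|$ bounds $|A_l|$ from above, and hence $|B_l|$ from below. The symmetric argument bounds each $|B_l|$ from above.

Suppose all $\Omega_l$ vanish. Taking traces shows that the $N$ terms of $MS$ are equal. Also $A_l^\top A_l$ is proportional to $B_lB_l^\top$, so $|A_l||B_l|=\|W^*\|_*$. Thus $S=S_*$. By compactness, there is $\omega>0$ such that $S\ge S_*+\epsilon/2$ implies $\max_l|\Omega_l|\ge\omega$.

For a symmetric matrix $Q$, let $\zeta$ be the vector field that changes $W_{l+1}$ by $W_{l+1}Q$ and $W_l$ by $-QW_l$. Then $J\zeta=0$, so $\zeta\in\mathcal T$ by Proposition 3.3(a). Also $M\langle\nabla S,\zeta\rangle=2\langle Q,\Omega_l\rangle$. Pairing (2) with $\zeta$ for $Q=\Omega_l$ gives $|\Omega_l|\le M|X||\dot X|$.

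By (3), $|X(\tau)|^2\le C(1+\tau)$. So if $S(X(T))\ge S_*+\epsilon/2$, then

$$S(x_0)\ge2\int_0^T|\dot X|^2\ge c\,\omega^2\ln(1+T).$$

This is impossible for large $T$, uniformly over all limiting flows. Theorem 4.2 now gives the claim, and also shows that $\inf_\Gamma S=S_*$. ∎

*Proof of Theorem 5.1.* By Theorem 4.2, every subsequential limit is a limiting flow $(0,0,Z(\tau))$. Where $Z\ne0$, it follows the Riemannian flow by Proposition 3.3(b). Hence $Z$ is nonincreasing and reaches zero in finite time. It suffices to show that $Z\ge0$.

Let $q_t=x(t)$ for 1-SAM and $q_t=p(x(t))$ for full-batch SAM. Since $|r(q_t)|=o(\rho)$ uniformly, (7) and (20) show that every single step satisfies

$$\frac{q_{t+1}-q_t}h=-J(q_t)^\top\mu-\tfrac12\nabla F(q_t)+o(1),\qquad\mu=O(1/\rho).$$

Here $F=|\nabla r_{k_t}|^2$ for 1-SAM and $F=\lambda_1$ for full-batch SAM. In both cases $\nabla F(0)=(0,-2,2)$.

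Define $Q=z+\sqrt2\,y$ and $\partial_Q=\partial_z+\sqrt2\,\partial_y$. The polynomial $f=y(z^2+y^4)$ satisfies

$$\partial_Qf=\sqrt2\,zQ+5\sqrt2\,y^4.$$

Suppose $0<Q(q_t)\le\rho$. The residual bound gives $u=o(\rho)$ and $f=o(\rho)$. Since $|y|z^2\le|f|$ and $z=-\sqrt2\,y+O(\rho)$, we have $y,z=O(\rho^{1/3})$. Therefore $\partial_Qf=O(\rho^{4/3})$, and so $\partial_Qr_\pm=o(\rho)$. It follows that

$$Q(q_{t+1})-Q(q_t)=h\big(\sqrt2-1+o(1)\big)>0.$$

Every step has length $o(\rho)$, and $Q$ is initially positive. So $Q$ stays positive, and $Z\ge0$ in the limit. ∎

*Proof of Theorem 5.2.* Work in a neighborhood of the origin where $\lambda\asymp1$ and $\partial_y\lambda$ has a fixed sign and is bounded away from zero. We show that the iterates never leave it. Tildes denote values at the perturbed point. If $\nabla L=0$, any unit perturbation may be used. The updates are

$$u_+=u-\eta\tilde\lambda\tilde u,\qquad y_+=y-\tfrac\eta2(\partial_y\tilde\lambda)\tilde u^2-m\eta\tilde y^{2m-1},\qquad z_+=z-\tfrac\eta2(\nabla_z\tilde\lambda)\tilde u^2.$$

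We have $|\tilde u-u|\le\rho$ and $u(\tilde u-u)\ge0$. Hence $|u_+|\le\max(|u|,C\eta\rho)$. So $u=O(\eta\rho)$ and $\tilde u=O(\rho)$ at all times.

When $\nabla L\ne0$, we have $u_+=(1-\theta)u$ with $\theta=\eta\tilde\lambda(1+\rho\lambda/|\nabla L|)$. For a large constant $K$, let

$$Y=\max\{(K\eta\rho)^{1/(2m-1)},\ \rho\}.$$

If $|y|\ge Y$, then $|\nabla L|\ge mK\eta\rho-O(\eta^2\rho^2)\ge K\eta\rho$, so $0<\theta\le1$. In that case

$$\eta\tilde u^2=\frac{\theta^2u^2}{\eta\tilde\lambda^2}\le\frac C\eta\big(u^2-u_+^2\big).$$

Over any run of consecutive steps with $|y|\ge Y$, this telescopes to $\sum\eta\tilde u^2=O(h)$. During such a run $y\tilde y\ge0$, so the term $-m\eta\tilde y^{2m-1}$ moves $y$ toward zero without overshooting. A run begins at $|y|\le Y+O(h+\eta Y^{2m-1})$. Therefore $|y|\le2Y$ at all times.

Now sum the update of $y$ over $t\le T/h$ steps. Since $\partial_y\lambda$ has a fixed sign and $Y^{2m-1}\le K\eta\rho+\rho^3$,

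$$\sum\eta\tilde u^2\le C\big(Y+t\eta Y^{2m-1}\big)\le C\big(Y+T(\eta/\rho+\rho)\big)\to0.$$

The displacement of $z$ is at most a constant times this sum. Hence $\max_t|x(t)|\to0$. ∎
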